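# A short proof of a corrected average performance bound for online PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chrétien, Guyeux and Ho stated a gap-free bound on the average performance of the stochastic gradient method for PCA when the matrix is read one entry at a time. A $2\times2$ example shows that their theorem is false as printed. We correct its hypotheses and prove the same inequality, with the same stepsize and constant, from an iteration threshold that is optimal up to a constant factor. For warm starts we also need an upper limit on the number of iterations, which depends on the stepsize. The main step is one application of Cauchy's estimate.

## 1 Introduction

### 1.1 Background

Principal Component Analysis (PCA) asks for the leading eigenvectors of a symmetric matrix. When the matrix is too large to store, one looks for them with a method that reads the data a little at a time. The simplest such method is the projected stochastic gradient iteration of Oja [5].

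Shamir [6] analysed this iteration without assuming a gap between the two largest eigenvalues. His approach is to bound the expectation of a quadratic form $V_T$ in the unnormalised iterate. Chrétien, Guyeux and Ho [1] adapted it to the model in which each step reveals one matrix entry. Their argument uses seven lemmæ and follows three matrix norms through a coupled system of recurrences. More recently, Gu, Kumar, Tian and Yang [3] obtained nearly optimal gap-free guarantees in probability, for general matrix updates and a random start.

### 1.2 Our contribution

Our aim is a short proof of the main theorem of [1]. **The statement as printed is false, so we prove a corrected version.**

- We show that two corrections are necessary. The threshold on the number of iterations must grow like $\varepsilon^{-2}$, and at that threshold the assumption on the starting point must bear on its *squared* overlap with the leading eigenvector.
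- We prove the inequality of [1] under the corrected hypotheses. The problem reduces to bounding one difference of a scalar sequence, and Cauchy's estimate does this in a few lines. A short spectral argument extends the result to arbitrarily long runs from a cold start.

The form $V_T$ and the treatment of its noiseless part come from [6]. The second moment recurrence comes from [1] and is reproved below. The device of deforming $y\in[0,1]$ into $y+z(1-y)$ and applying Cauchy's estimate appears in Dereziński and Dong [2, Section 3.3], in the analysis of another stochastic gradient method. Bounds on differences of consecutive powers are also a classical topic in the theory of Ritt operators [4]. No result of these papers is assumed here.

### 1.3 Organisation of the paper

Section 2 recalls the algorithm and states the corrected theorem, which Section 3 proves. Section 4 gives the counterexamples. Two technical lemmæ are proved in Appendix A.

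## 2 Main results

### 2.1 The stochastic projected gradient algorithm

Let $A\in\mathbb R^{d\times d}$ be symmetric. As in the proof in [1], its spectral norm $\|A\|$ and its largest eigenvalue are both $1$. Let $v$ and $w_0$ be unit vectors, with $Av=v$. Draw the pairs $(i_t,j_t)$ independently and uniformly from $\{1,\dots,d\}^2$, and set
$$
A_t=d^2A_{i_tj_t}\,e_{i_t}e_{j_t}^*,\qquad x_0=w_0,\qquad x_t=(I+\eta A_t)\,x_{t-1}.
$$
The algorithm returns $w_T=x_T/\|x_T\|$. Its performance is measured by
$$
V_T=x_T^*\big((1-\varepsilon)I-A\big)x_T ,
$$
which is negative exactly when $w_T^*Aw_T>1-\varepsilon$. Since the $A_t$ are i.i.d., the order of the factors $I+\eta A_t$ does not affect the law of $V_T$.

### 2.2 Main theorem

Theorem 1 of [1] asserts that
$$
\mathbb E[V_T]\le-\frac{\varepsilon}{4p}\,(1+2\eta)^T \tag{1}
$$
whenever $\langle w_0,v\rangle>1/p$, $\eta=\varepsilon/(4pd^2)$ and
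$$
T>\max\left(\frac{4p^2d^2}{\varepsilon},\ \frac{\log(4p/\varepsilon)}{\log\big(1+\varepsilon/(pd^2)\big)}\right). \tag{2}
$$
Section 4 shows that $\mathbb E[V_T]$ can be positive under these hypotheses. The corrected statement is the following.

**Theorem 1.** *Let $\varepsilon>0$ and $p\ge1$, and assume that*
$$
\langle w_0,v\rangle^2\ge\frac1p,\qquad 0<\eta\le\frac{\varepsilon}{4pd^2},\qquad T\ge\frac{\log(4p)}{\eta\varepsilon}.
$$
*Then (1) holds in each of the following cases:*

*(a) $T\le 2/(\eta d)^2$;*

*(b) $2p\ge\sqrt d\,\log(4p)$.*

At the stepsize $\eta=\varepsilon/(4pd^2)$ of [1], case (a) gives (1) for all $p$ and $d$ in the range
$$
T_0:=\frac{4pd^2\log(4p)}{\varepsilon^2}\ \le\ T\ \le\ \frac{32p^2d^2}{\varepsilon^2}.
$$
Case (b) removes the upper limit. Since $\log(4p)\le2\sqrt p$, it applies whenever $p\ge d$, which is the scale of a random start.

For arbitrary $p$, every $T$ beyond the upper limit is covered by (a) with the smaller stepsize $\eta=\sqrt{2/T}/d$, because then $\eta\varepsilon T=2\varepsilon/(\eta d^2)\ge8p\ge\log(4p)$. When both (a) and (b) fail, we neither prove nor refute (1).

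The closest earlier bound is Lemma 2 of [6]. It concerns positive semidefinite samples with an almost sure norm bound $b$, and it also ties the stepsize to the horizon: $\eta=1/(b\sqrt{pT})$ and $\varepsilon=c\,b\log(T)\sqrt{p/T}$. Its proof sorts the terms of $\mathbb E[V_T]$ by their last noise factor and sums a harmonic series. This produces a logarithm for which the stepsize of [1] leaves no room. The Rayleigh quotient guarantee of [3] rests on a majorisation lemma and a multiscale reduction, and it also carries logarithmic factors. The proof below bounds all the noise terms at once and has no such loss.

## 3 Proof of Theorem 1

Since $\mathbb E[x_t]=(I+\eta A)^tw_0$, Jensen's inequality gives
$$
\mathbb E\|x_t\|^2\ \ge\ \|(I+\eta A)^tw_0\|^2\ \ge\ (1+2\eta)^t/p. \tag{3}
$$
If $\|I-A\|\le3\varepsilon/4$, then $V_T\le-\frac\varepsilon4\|x_T\|^2$, and (1) follows from (3). We may therefore assume that $d\ge2$ and $\varepsilon<8/3$, so that $\eta<1/6$. Put
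$$
h=\frac{2\eta}{1+2\eta},\qquad \delta=\frac{\eta^2d^2}{1+2\eta},\qquad \gamma=h\varepsilon-\delta,\qquad Q=\frac{I+2\eta A}{1+2\eta}=I-h(I-A).
$$
As $\delta=h\eta d^2/2$, we have
$$
\tfrac32\eta\le h\le\tfrac14,\qquad \delta\le\frac{h\varepsilon}{8p}\le\tfrac1{12},\qquad \tfrac78h\varepsilon\le\gamma<1,\qquad \tfrac12I\preceq Q\preceq I. \tag{4}
$$
Define two linear maps on complex $d\times d$ matrices by
$$
\mathcal N(X)=\delta\sum_{i,j}A_{ij}^2X_{ii}\,e_je_j^*,\qquad \mathcal L(X)=\tfrac12(QX+XQ)+\mathcal N(X).
$$

**Lemma 1.** *The maps $\mathcal N$ and $\mathcal L$ preserve positive semidefiniteness. For every $X$,*
$$
\|\mathcal N(X)\|\le\delta\|X\|\qquad\text{and}\qquad \mathbb E[x_t^*Xx_t]=(1+2\eta)^t\,w_0^*\mathcal L^t(X)w_0 .
$$

*Proof.* The matrix $\mathcal N(X)$ is diagonal, with entries $\delta\sum_iA_{ij}^2X_{ii}$, and $\sum_iA_{ij}^2=\|Ae_j\|^2\le1$. This proves both claims about $\mathcal N$. From $\mathbb E[A_t]=A$ and $A_t^*XA_t=d^4A_{i_tj_t}^2X_{i_ti_t}e_{j_t}e_{j_t}^*$ we get
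$$
\mathbb E\big[(I+\eta A_t)^*X(I+\eta A_t)\big]=(1+2\eta)\,\mathcal L(X).
$$
Hence $\mathcal L$ preserves positive semidefiniteness. The last claim follows by independence and induction on $t$. ∎

Consider the normalised second moment and its noiseless counterpart,
$$
m_t=w_0^*\mathcal L^t(I)w_0=\frac{\mathbb E\|x_t\|^2}{(1+2\eta)^t},\qquad q_t=w_0^*Q^tw_0 .
$$
Since $(1+\eta s)^2\ge1+2\eta s>0$ for $|s|\le1$, the first inequality in (3) gives $m_t\ge q_t$. Also $q_t\ge1/p$, because $Qv=v$.

Next, $Q=\mathcal L(I)-\mathcal N(I)\succeq\mathcal L(I)-\delta I$, so
$$
h\big((1-\varepsilon)I-A\big)=(1-h\varepsilon)I-Q\ \preceq\ (1-\gamma)I-\mathcal L(I).
$$
Applying $\mathcal L^T$ and Lemma 1, we obtain
$$
\frac{h\,\mathbb E[V_T]}{(1+2\eta)^T}\ \le\ \Delta:=m_T-m_{T+1}-\gamma m_T . \tag{5}
$$
It remains to show that $\Delta\le-h\varepsilon/(4p)$.

**Case (a).** Let $n=T+1$ and $c=1-\gamma$. Lemma 2 of the appendix and $m_T\ge q_T$ give
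$$
\Delta\le w_0^*Q^T(cI-Q)w_0+\frac{e^{\delta n}-1}{n}.
$$
Expand $w_0$ in an orthonormal eigenbasis of $Q$ containing $v$. The vector $v$ contributes at most $-\gamma/p$. Every eigenvalue $\lambda$ satisfies $\lambda^T(c-\lambda)\le c^n/n$: the left side is negative if $\lambda>c$, and is at most $\int_\lambda^c s^T\,ds$ otherwise. Therefore
$$
\Delta\le-\frac\gamma p+\frac{e^{-\gamma n}}{n}+\frac{e^{\delta n}-1}{n}. \tag{6}
$$
By (4) and the lower bound on $T$, we have $h\varepsilon n\ge\frac32\log(4p)>2$ and $\gamma n\ge\log(4p)$. So the second term of (6) is at most $h\varepsilon/(8p)$.

By (a), $\delta n\le2+\frac1{12}$. Since $e^x-1\le4x$ on $[0,\frac{25}{12}]$, the third term is at most $4\delta\le h\varepsilon/(2p)$. Altogether,
$$
\Delta\le\Big(-\frac78+\frac18+\frac12\Big)\frac{h\varepsilon}{p}=-\frac{h\varepsilon}{4p}.
$$

**Case (b).** By case (a), we may assume that $T>2/(\eta d)^2$. Let $r=h\varepsilon/(4\sqrt d)$. Then $r\ge\delta$, because $2p\ge\sqrt d$. Moreover,
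$$
rT\ge\frac{3\varepsilon}{4\sqrt d\,\eta d^2}\ge\frac{3p}{\sqrt d}\ge\log(4p)>1 .
$$
In particular $e^{-rT}\le1/p\le m_T$, and Lemma 3 of the appendix gives $m_T-m_{T+1}\le\frac12h\varepsilon m_T$. Hence
$$
\Delta\le\Big(\frac12-\frac78\Big)h\varepsilon\,m_T\le-\frac{h\varepsilon}{4p}.
$$
This completes the proof. ∎

## 4 Counterexamples

### 4.1 A diagonal example

**Proposition 1.** *Let $d\ge2$, $0<\varepsilon\le\frac12$ and $\eta=\varepsilon/(4pd^2)$. Take*
$$
A=\operatorname{diag}(1,1-2\varepsilon,\dots,1-2\varepsilon),\qquad v=e_1,\qquad w_0=ae_1+\sqrt{1-a^2}\,e_2 .
$$

*(i) If $p>2$ and $a=1/\sqrt p$, then $\mathbb E[V_T]>0$ for all $T<\log(p-1)/(6\eta\varepsilon)$.*

*(ii) If $p\ge60$ and $a=\sqrt2/p$, then (1) fails for all $T\le2/(\eta d)^2$.*

*In both cases $\langle w_0,v\rangle>1/p$.*

*Proof.* At each step, coordinate $j$ is multiplied by $1+\eta d^2A_{jj}$ with probability $d^{-2}$, and is otherwise unchanged. Its second moment is thus multiplied by $g(A_{jj})$, where $g(s)=1+2\eta s+\eta^2d^2s^2$. Hence
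$$
\mathbb E[V_T]=\varepsilon\Big[(1-a^2)\,g(1-2\varepsilon)^T-a^2g(1)^T\Big]. \tag{7}
$$

(i) We have $g(1)-g(1-2\varepsilon)\le4\eta\varepsilon(1+\eta d^2)\le5\eta\varepsilon$. Since $g(1)\ge1$ and $\eta\varepsilon\le1/30$,
$$
\frac{g(1-2\varepsilon)}{g(1)}\ge1-5\eta\varepsilon\ge\frac1{1+6\eta\varepsilon}\ge e^{-6\eta\varepsilon}.
$$
So (7) is positive whenever $(p-1)e^{-6\eta\varepsilon T}>1$.

(ii) Here $g(1)^T\le e^{\eta^2d^2T}(1+2\eta)^T\le e^2(1+2\eta)^T$. Since $p>8e^2$, (7) gives
$$
\mathbb E[V_T]\ge-\frac{2e^2\varepsilon}{p^2}(1+2\eta)^T>-\frac{\varepsilon}{4p}(1+2\eta)^T .\qquad ∎
$$

### 4.2 Consequences for the printed statement

Take $d=2$, $p=4$ and $\varepsilon=1/100$ in (i), so that $A=\operatorname{diag}(1,0.98)$ and $w_0=(1/2,\sqrt3/2)$. Condition (2) reads $T>25\,600$, yet $\mathbb E[V_T]>0$ for every $T\le100\,000$. This refutes Theorem 1 of [1].

More generally, (i) shows that for $p\ge3$ and $\varepsilon\le\frac12$ the threshold $T_0$ is optimal up to an absolute constant. Part (ii) shows that the square in $\langle w_0,v\rangle^2\ge1/p$ cannot be dropped from Theorem 1.

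Two further steps of the argument in [1] fail.

- Its equation (31) expands a power $(I+\eta M)^T$ without the binomial coefficients. This hides the growth $g(1)^T=(1+2\eta)^T(1+\delta)^T$ seen in (7). The factor $(1+\delta)^T$ is what our condition (a) keeps bounded.
- For fixed $p$ and small $\varepsilon$, the third term in the bracket of its equation (18) has order $1/\log(1/\varepsilon)$ at the threshold (2). The argument needs it to be $O(\varepsilon)$.

## A Technical lemmæ

We keep the notation of Section 3.

**Lemma 2.** *For every $T\ge0$, with $n=T+1$,*
$$
m_T-m_{T+1}\le q_T-q_{T+1}+\frac{(1+\delta)^n-1}{n}.
$$

*Proof.* For complex $z$ with $|z|\le1$, let
$$
Q_z=Q+z(I-Q),\qquad \mathcal Q_z(X)=\tfrac12(Q_zX+XQ_z).
$$
The matrix $Q_z$ is normal, with eigenvalues $\lambda+z(1-\lambda)$ where $\lambda\in[0,1]$. So $\|Q_z\|\le1$, and $\mathcal Q_z$ is a contraction for the spectral norm. Consider the polynomial
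$$
F(z)=w_0^*\big[(\mathcal Q_z+\mathcal N)^n(I)-Q_z^n\big]w_0 .
$$
In the expansion of $(\mathcal Q_z+\mathcal N)^n(I)$, the term without $\mathcal N$ is $Q_z^n$. Each of the $\binom nk$ terms with $k$ factors $\mathcal N$ has norm at most $\delta^k$. Thus $|F(z)|\le(1+\delta)^n-1$ on the unit disc, and Cauchy's estimate gives
$$
|F'(0)|\le\max_{|z|=1}|F(z)|\le(1+\delta)^n-1 .
$$
On the other hand, $\mathcal Q_z+\mathcal N=\mathcal L+z(\mathrm{Id}-\mathcal L+\mathcal N)$. By the product rule,
$$
F'(0)=n(m_T-m_{T+1})-n(q_T-q_{T+1})+\sum_{t=0}^Tw_0^*\big(\mathcal L^t\mathcal N\mathcal L^{T-t}\big)(I)\,w_0 .
$$
The last sum is nonnegative by Lemma 1, and the claim follows. ∎

The second lemma is needed only for case (b).

**Lemma 3.** *If $T\ge1$ and $r\ge\max(\delta,1/T)$, then*
$$
m_T-m_{T+1}\le r\sqrt d\,\big(m_T+e^{-rT}\big).
$$

*Proof.* Equip the real symmetric matrices with the inner product $\operatorname{tr}(XY)$ and its norm $\|\cdot\|_F$. The map $\mathcal N$ is self-adjoint because $A_{ij}=A_{ji}$, and its eigenvalues lie in $[-\delta,\delta]$ by Lemma 1. The map $X\mapsto\frac12(QX+XQ)$ is self-adjoint, with eigenvalues in $[\frac12,1]$. So $\mathcal L$ is self-adjoint, with eigenvalues in $[0,1+\delta]$.

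Let $M=\mathcal L^T(w_0w_0^*)$, which is positive semidefinite. Self-adjointness gives
$$
m_T=\operatorname{tr}M\ge\|M\|_F,\qquad m_T-m_{T+1}=\operatorname{tr}\big(M-\mathcal L(M)\big)\le\sqrt d\,\|M-\mathcal L(M)\|_F .
$$
Every eigenvalue $\mu$ of $\mathcal L$ satisfies
$$
|1-\mu|\,\mu^T\le r\max\big(\mu^T,e^{-rT}\big).
$$
Indeed, if $\mu\ge1-r$, then $|1-\mu|\le r$. Otherwise $y=1-\mu>r\ge1/T$, and $y(1-y)^T\le ye^{-yT}\le re^{-rT}$.

Expanding $w_0w_0^*$, which has norm $1$, in an orthonormal eigenbasis of $\mathcal L$, we conclude that
$$
\|M-\mathcal L(M)\|_F^2\le r^2\big(\|M\|_F^2+e^{-2rT}\big)\le r^2\big(m_T+e^{-rT}\big)^2 .\qquad ∎
$$
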